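# Sharp Depth Thresholds for Efficient Differential Privacy of Binary Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal balanced differentially private (DP) mechanism for a binary function has an error probability determined by the *depth* of the dataset, its distance to the nearest dataset with the other true value. We ask how much of this accuracy survives when a dataset consists of $n$ binary votes, the function is computable in polynomial time, and the mechanism must have polynomial-size circuits.

For every function, one noisy weighted vote is as accurate at depth $\rho n$ as the optimal balanced mechanism is at depth $(2\rho-\frac12)n-O(1)$, for all $\rho>\frac14$. Assuming that learning parity with noise (LPN) is hard, the coefficient $\max\{0,2\rho-\frac12\}$ is the best possible for worst-case polynomial-time functions, for every $\rho<\frac12$. If the mechanism must be balanced, the coefficient is $\max\{0,2\rho-1\}$, and this is the best possible unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. The lower bounds hold for all $(\epsilon,\delta)$ when the mechanism is a monotone randomization of an efficiently computed score. For arbitrary efficient mechanisms they hold up to an additive term below any inverse polynomial.

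## I. Introduction

Differential privacy [1] requires a mechanism to behave similarly on neighboring datasets. D'Oliveira, Médard and Sadeghi [2] treat a binary function as a two-coloring of the graph of datasets, and a mechanism as a random coloring. They obtain the optimal balanced mechanism by sending each dataset to a line graph according to its color and depth. Its error decreases exponentially with the depth. The approach has been extended to more general boundary conditions [3] and to more colors [4], and is related to the inverse sensitivity mechanism [5].

The algorithms of [3] run in time polynomial in the size of the graph, which has $2^n$ vertices when there are $n$ voters. Whether constructions based on such distances can be made efficient was asked, for robust estimators, in [6]. The closest answers we know are due to Linder, Raskhodnikova, Smith and Steinke [7] and to Steinke and Steinke [8]. They prove nearly tight bounds on the number of evaluations needed by a mechanism that treats the function as a black box. These bounds do not apply to a mechanism designed with knowledge of the function. Computational barriers without this restriction are known for other tasks, including synthetic data [9], tasks separating computational from statistical privacy [10], and statistical estimation [11].

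Consider a voting rule that is public and easy to evaluate, and an election whose outcome cannot be overturned without changing $24\%$ of the votes. The mechanism of [2] announces the winner almost surely, even with $\epsilon=n^{-0.01}$. Computing the depth may be hard, but an efficient mechanism need not compute it. Can some efficient mechanism do comparably well? Under an LPN assumption, we find a rule for which none does noticeably better than a fair coin. With $26\%$ in place of $24\%$, an efficient mechanism almost surely succeeds for every rule.

### A. Summary of Results

Let $P(j)$ be the error of the optimal balanced mechanism at depth $j$. An error bound of $P(j)$ can be read as an *effective depth* of $j$.

- Theorem 1 gives, for every function, a weighted vote with effective depth $2\Delta-(n+3)/2$ on each dataset of depth $\Delta$. It also gives a balanced mechanism with effective depth $\max\{1,2\Delta-n-1\}$. The weights depend only on the function, and we do not claim that they can be found efficiently.
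- Theorem 2 shows that the balanced bound is tight to first order, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.
- Theorem 3, the main result, shows under LPN that the weighted vote is optimal to first order at depths $\rho n$ with $\frac14<\rho<\frac12$. For $\rho<\frac14$ and noise rate $m^{-\theta}$, the effective depth collapses to $n^{1-\theta+\zeta}$, for any $\zeta>0$.

The lower bounds concern worst-case polynomial-time functions and allow unlimited effort in designing the mechanism. They carry the additive term mentioned in the abstract, except for the *explicit* mechanisms of Definition 3. With these qualifications, the picture at depth $\rho n$ is as follows.

| Mechanisms | Effective depth divided by $n$ | Tight assuming |
|---|---|---|
| Optimal balanced, no time limit [2] | $\rho$ | nothing |
| Efficient, $\rho<\frac12$ | $\max\{0,2\rho-\frac12\}$ | LPN |
| Efficient and balanced, $\rho<1$ | $\max\{0,2\rho-1\}$ | $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ |

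To our knowledge, the last two rows are new. Several ingredients are not. Theorem 1 uses the averaging behind Plotkin's bound [12]. Theorem 3 hides a pair of nearby datasets, as the query bounds of [7], [8] do. It uses a planted sparse vector as in [13], commitments in the style of [14], list decoding with authentication as in [15], and the expander construction of [16]. Codes and LPN were used for hardness of robust classification in [17].

## II. Setting

The family of datasets is $\mathcal D=\{-1,1\}^n$, and two datasets are neighbors if they differ in one vote. The true function is a nonconstant coloring $f:\mathcal D\to\{-1,1\}$. We call $1$ blue and $-1$ red, and write $B$ and $R$ for the two color classes.

**Definition 1.** Let $\epsilon\ge0$ and $0\le\delta<1$. A random coloring $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(d)=c]\le e^\epsilon\Pr[\mathcal M(d')=c]+\delta$$
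for all neighbors $d,d'$ and both colors $c$. Its *error* at $d$ is $\Pr[\mathcal M(d)\ne f(d)]$.

**Definition 2.** The *depth* $\Delta(d)$ is the distance from $d$ to the nearest dataset of the other color. The *boundary* consists of the datasets of depth $1$. A mechanism is *balanced* if it has the same error at all boundary datasets.

Define a nonincreasing function $P$ on the integers by
$$P(1)=\frac{1-\delta}{1+e^\epsilon},\qquad P(j+1)=\max\left\{0,\frac{P(j)-\delta}{e^\epsilon}\right\},\qquad P(1-j)=1-P(j)\qquad(j\ge1).$$
For real $t$, put $P(t)=P(\lceil t\rceil)$. When $\delta=0$ and $j\geq1$ is an integer,
$$\tfrac12e^{-\epsilon j}\le P(j)\le\tfrac12e^{-\epsilon(j-1)}.\tag{1}$$

We use two results of [2]. First, the mechanism $\mathcal M_{\mathbb Z}$ on the line $\mathbb Z$ that outputs red at $i$ with probability $P(i)$ is $(\epsilon,\delta)$-DP. Second, if $g:\mathcal D\to\mathbb Z$ is a *morphism*, meaning that it changes by at most one between neighbors, then the pullback $\mathcal M_{\mathbb Z}\circ g$ is $(\epsilon,\delta)$-DP.

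The pullback has error $P(g(d))$ on $B$ and $P(1-g(d))$ on $R$. Taking $g=\Delta$ on $B$ and $g=1-\Delta$ on $R$ gives the optimal balanced mechanism, with error $P(\Delta(d))$.

From now on, functions and mechanisms are families indexed by $n$, and $\epsilon,\delta$ may depend on $n$ arbitrarily.

**Definition 3.** A mechanism is *efficient* if it is a probability distribution over colorings computed by circuits of size $\mathrm{poly}(n)$. It is *explicit* if $\Pr[\mathcal M(d)=1]$ is a nondecreasing function of an integer $g(d)$ computed by a circuit of size $\mathrm{poly}(n)$.

**Remark 1.** Every randomized polynomial-time algorithm is efficient. An explicit mechanism can be realized efficiently by comparing $g(d)$ with a random threshold. Explicit mechanisms include the pullbacks of $\mathcal M_{\mathbb Z}$ along efficiently computable morphisms. They also include all mechanisms whose output probabilities are computed exactly, as binary fractions, by polynomial-size circuits.

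We write $\mathrm{negl}(n)$ for a quantity that is $n^{-\omega(1)}$, and $|x|$ for Hamming weight. The constants $\rho$ and $\zeta$ below are rational.

## III. Mechanisms from Weighted Votes

In this section, we replace the depth by a linear function of the votes. The replacement is possible for every $f$, however hard $f$ is to compute.

**Theorem 1.** *Let $f$ be any nonconstant coloring of $\mathcal D$.*

*(a) There is an explicit $(\epsilon,\delta)$-DP mechanism $\mathcal M_{\mathbb Z}\circ g$, with $g(d)=\lceil\langle w,d\rangle-t\rceil$, whose error at every $d$ is at most $P\big(2\Delta(d)-\frac{n+3}2\big)$.*

*(b) There is a balanced $(\epsilon,\delta)$-DP mechanism whose error at every $d$ is at most $P(\max\{1,2\Delta(d)-n-1\})$. It is explicit if $f$ has polynomial-size circuits.*

*Proof.* Let $x\in B$ and $y\in R$. A shortest path from $x$ to $y$ contains a step from a blue dataset to a red one. Hence $\operatorname{dist}(x,y)\ge\Delta(x)+\Delta(y)-1$, and
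$$-\langle x,y\rangle=2\operatorname{dist}(x,y)-n\ge2\Delta(x)+2\Delta(y)-n-2.\tag{2}$$

Consider the game in which one player picks $w\in[-\frac12,\frac12]^n$, the other picks $(x,y)\in B\times R$, and the first receives
$$\langle w,x-y\rangle-2\Delta(x)-2\Delta(y)+n+2.$$
Fix a mixed strategy of the second player. The expected payoff depends only on the two marginals, so we may take $x$ and $y$ independent, with means $p$ and $p'$. Put $w_i=\frac12\operatorname{sign}(p_i-p'_i)$. Since
$$-p_ip_i'\le\tfrac14(p_i-p_i')^2\le\tfrac12|p_i-p'_i|,$$
we have $\mathbb E\langle w,x-y\rangle\ge-\langle p,p'\rangle=-\mathbb E\langle x,y\rangle$. By (2), the expected payoff is nonnegative.

The minimax theorem now gives a single $w$ with nonnegative payoff against every pair. Round each $w_i$ toward zero to a multiple of $1/(2n)$. This changes $\langle w,x-y\rangle$ by at most one, so
$$\langle w,x\rangle-\langle w,y\rangle\ge2\Delta(x)+2\Delta(y)-n-3\qquad(x\in B,\ y\in R).\tag{3}$$
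Changing one vote changes $\langle w,d\rangle$ by at most one.

For (a), let $t=\max_{y\in R}\big(\langle w,y\rangle+2\Delta(y)\big)-\frac{n+3}2$. The definition of $t$ on $R$, and (3) on $B$, give
$$f(d)\big(\langle w,d\rangle-t\big)\ge2\Delta(d)-\tfrac{n+3}2\qquad(d\in\mathcal D).$$
So the morphism $g$ satisfies $g\ge2\Delta-\frac{n+3}2$ on $B$ and $1-g\ge2\Delta-\frac{n+3}2$ on $R$. The weights and $t$ have $O(\log n)$ bits each, so $g$ has polynomial-size circuits.

For (b), let $t_R=\max_{y\in R}\langle w,y\rangle$ and $t_B=\min_{x\in B}\langle w,x\rangle$. Define
$$g(d)=\begin{cases}\max\{1,\lceil\langle w,d\rangle-t_R\rceil\}&\text{if }d\in B,\\[2pt]1-\max\{1,\lceil t_B-\langle w,d\rangle\rceil\}&\text{if }d\in R.\end{cases}$$
A blue dataset with a red neighbor has $\langle w,d\rangle-t_R\le1$, so $g(d)=1$. Likewise $g=0$ on the red boundary. Therefore $g$ is a morphism and its pullback is balanced. The error bound follows from (3), since every depth is at least one. ∎

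Thus, every binary function agrees with one halfspace on all datasets of depth greater than $(n+3)/4$. The mechanism in (a) does not evaluate $f$ at all.

## IV. Lower Bounds for Efficient Mechanisms

In this section, we show that both parts of Theorem 1 are tight to first order. We treat balanced mechanisms first, since their argument is short. We use three known constructions.

- **Binary codes [18].** For each fixed $\gamma\in(0,\frac12)$ there are integers $a,\ell\ge1$ and polynomial-time encoders $E:\{0,1\}^k\to\{-1,1\}^{L}$, for all $k\ge2$, with $L=L(k)\le k^a$. Distinct codewords are at distance at least $(\frac12-\gamma)L$. Every word has at most $\ell$ codewords within distance $(\frac12-\gamma)L$, and their messages can be listed in polynomial time. Reed–Solomon codes concatenated with Hadamard codes have these properties.
- **Polynomial reconstruction [19].** Given $M$ points of $\mathbb F_{2^q}^2$, all polynomials of degree less than $K$ passing through more than $\sqrt{KM}$ of them can be listed in time polynomial in $M$ and $q$.
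- **Expanders [20].** There is a constant $b$ and, for each $m$, a $b$-regular multigraph on $[m]^2$ constructible in time $\mathrm{poly}(m)$, with the following property. Every set of more than $m^2/2$ vertices is adjacent to all but at most $m^2/100$ vertices. A fixed power of the Margulis–Gabber–Galil graph works, by the expander mixing lemma.

**Theorem 2.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Fix $\rho\in(0,1)$ and $\zeta>0$, and put*
$$j=\begin{cases}n^\zeta&\text{if }\rho<\frac12,\\(2\rho-1+\zeta)n&\text{if }\rho\ge\frac12.\end{cases}$$
*There is a polynomial-time $f$ with the following property. For every efficient balanced $(\epsilon,\delta)$-DP mechanism and every constant $C$, there are infinitely many $n$ for which the error is at least $P(j)-n^{-C}$ at some dataset of depth at least $\rho n$. For explicit mechanisms, the term $n^{-C}$ can be omitted.*

*Proof.* Decreasing $\zeta$ strengthens the claim, so assume $\zeta<1$ and $2\rho-1+\zeta<1$. If $\rho<\frac12$, put $n_0=1$ and $\gamma=(\frac12-\rho)/2$. Otherwise put $n_0=\lfloor(2\rho-1+\zeta/2)n\rfloor$ and $\gamma=\zeta/8$. Let $\lambda=\lceil n^{\zeta/(2a)}\rceil$ and $L=L(\lambda)=o(n)$.

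Divide the votes into $n_0$ plain votes, $\lambda$ witness votes, and as many blocks of length $L$ as fit. Ignore the remaining votes. Color a dataset red exactly when:

1. all plain votes are $-1$;
2. all blocks equal $E(\varphi)$ for a single $\varphi\in\{0,1\}^\lambda$; and
3. the witness votes satisfy the Boolean formula described by $\varphi$.

Let $d_\varphi$ be the blue dataset with all blocks equal to $E(\varphi)$ and all other votes equal to $1$. If $\varphi$ is unsatisfiable, every red dataset encodes a different formula. So, for large $n$,
$$\Delta(d_\varphi)\ge n_0+(\tfrac12-\gamma)(n-n_0-o(n))\ge\rho n.$$
If $\varphi$ is satisfiable, then $\Delta(d_\varphi)\le n_0+\lambda\le j$. By Lemma 1(b), a balanced mechanism then outputs red at $d_\varphi$ with probability at least $P(j)$.

Suppose the claim fails. For all large $n$, the probability of red at $d_\varphi$ is then below $P(j)-n^{-C}$ whenever $\varphi$ is unsatisfiable. By Hoeffding's inequality and a union bound, some polynomial-size sample of the mechanism's circuits estimates this probability to within $n^{-C}/3$ for all $2^\lambda$ strings $\varphi$. Hardwiring that sample gives circuits of size $\mathrm{poly}(\lambda)$ for satisfiability, a contradiction.

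For an explicit mechanism no estimate is needed. Whether the probability of red is at least $P(j)$ is decided by comparing $g(d_\varphi)$ with a fixed integer. ∎

This argument needs balance to force a large error near the boundary. A general mechanism may give up on shallow datasets altogether. To defeat it, we construct two nearby datasets, one of which looks deep and blue while the other looks deep and red.

**Definition 4.** A *lock of size $m$* is a matrix $G\in\mathbb F_2^{m\times m'}$, where $m'=\lfloor m/2\rfloor+1$. A *key* for $G$ is a nonzero $\tau\in\mathbb F_2^{m'}$ with $|G\tau|\le m/10$.

Fix $\theta\in(0,1)$. A *planted* lock is $G=[A\mid At+e]$, where $A$ and $t$ are uniform and $e$ has independent Bernoulli$(m^{-\theta})$ entries. Its *secret* is $\tau=(t,1)$, so that $G\tau=e$.

The assumption $\mathrm{LPN}_\theta$ states that polynomial-size circuits distinguish planted locks from uniform ones with only negligible advantage.

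This is decisional LPN with about twice as many samples as unknowns. The case $\theta=\frac12$ is the noise regime of [13]. No polynomial-time attack is known for any $\theta<1$.

A uniform lock has a key with probability at most $2^{m'+(H(0.1)-1)m}=2^{-\Omega(m)}$, since the binary entropy $H(0.1)$ is less than $0.47$. By the Chernoff bound, a planted lock has $|e|\le2m^{1-\theta}$ with probability $1-\mathrm{negl}(m)$. For large $m$, its secret is then a key.

We now fix the parameters of the hard function. Let $0<\rho<\frac12$ and $0<\zeta<1$, with $4\rho-1+\zeta<1$. If $\rho<\frac14$, put $n_0=0$ and $\gamma=(\frac14-\rho)/2$. Otherwise put $n_0=\lfloor(4\rho-1+\zeta)n\rfloor$ and $\gamma=\zeta/8$. In order, set
$$\lambda=\lceil n^{\zeta/(4a)}\rceil,\qquad q=\lceil6\ell/\gamma\rceil\lambda^2,\qquad k=q+b(\lfloor\lambda/2\rfloor+1),\qquad L=L(k),$$
$$m=\left\lfloor\sqrt{(n-n_0)/L}\right\rfloor,\qquad N=m^2,\qquad K=\lfloor\gamma N/\ell\rfloor,$$
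$$r=(\tfrac12-\gamma)L,\qquad T=(\tfrac14-\gamma)NL.$$
Then $L=O(n^{\zeta/2})$, $m=\Omega(n^{1/4})$ and $NL=n-n_0-o(n)$. For large $n$, it follows that
$$T+n_0/2\ge\rho n.\tag{4}$$

Let $V=[m]^2$, let $\Gamma(u)$ list the $b$ neighbors of $u\in V$ in the expander, and fix distinct points $\alpha_u\in\mathbb F_{2^q}$. We read a dataset as $N$ blocks of length $L$, indexed by $V$, followed by $n_0$ plain votes. The remaining votes are ignored.

**Definition 5.** A *header* is a polynomial $h$ over $\mathbb F_{2^q}$ of degree less than $K$. Its coefficient bits are read as one lock $G$ of size $m$, followed by two locks $\Lambda_{v,0},\Lambda_{v,1}$ of size $\lambda$ for each $v\in V$. They fit because $Kq\ge3N\lambda^2$ for large $n$. When a header is built from given locks, the unused bits are zero.

Given a header $h$, strings $s=(s_v)_{v\in V}$ of length $\lfloor\lambda/2\rfloor+1$, and a color $c$, the dataset $\operatorname{Enc}(h,s,c)$ has block $u$ equal to
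$$E\big(h(\alpha_u),(s_v)_{v\in\Gamma(u)}\big).$$
Its plain votes all equal $c$, and its ignored votes equal $1$.

**Definition 6.** A message $(\sigma,(s_v)_{v\in\Gamma(u)})$ *fits* $h$ at $u$ if $\sigma=h(\alpha_u)$ and each $s_v$ is a key for $\Lambda_{v,0}$ or $\Lambda_{v,1}$.

For a given dataset, let $\operatorname{cost}_u(h)$ be the least distance from block $u$ to the encoding of a message that fits $h$ at $u$, capped at $r$. It equals $r$ if no message fits. Let $\operatorname{cost}(h)=\sum_u\operatorname{cost}_u(h)$.

By Lemma 2, at most one header has cost below $T$, and it can be found in polynomial time.

**Definition 7.** The function $f$ is computed as follows.

1. Find the header $h$ with $\operatorname{cost}(h)<T$. If there is none, set $S=0$ and go to step 4.
2. For each $u$ with $\operatorname{cost}_u(h)<r$, take the first fitting message attaining this cost. For each string $s_v$ in it, let $\beta$ be the least bit such that $s_v$ is a key for $\Lambda_{v,\beta}$. Record the linear equation $(GZG^{\mathsf T})_v=\beta$ in an unknown $Z\in\mathbb F_2^{m'\times m'}$.
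3. If the equations have a unique solution, set $S=\chi(Z)\,(T-\operatorname{cost}(h))$, where $\chi(Z)=(-1)^{Z_{m'm'}}$. Otherwise set $S=0$.
4. Output blue if $S$ plus half the sum of the plain votes is nonnegative, and red otherwise.

For the finitely many $n$ where the parameters are too small, let $f$ be the first vote.

**Theorem 3.** *Assume $\mathrm{LPN}_\theta$ for some $\theta\in(0,1)$. Fix $\rho\in(0,\frac12)$ and $\zeta>0$, and put*
$$j=\begin{cases}n^{1-\theta+\zeta}&\text{if }\rho<\frac14,\\(2\rho-\frac12+\zeta)n&\text{if }\rho\ge\frac14.\end{cases}$$
*There is a polynomial-time $f$ with the following property. For all large $n$, every efficient $(\epsilon,\delta)$-DP mechanism has error at least $P(j)-\mathrm{negl}(n)$ at some dataset of depth at least $\rho n$. For explicit mechanisms, the negligible term can be omitted.*

*Proof.* We may decrease $\zeta$ so that Definition 7 applies. We compare two experiments.

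*The deep experiment.* Choose $G$ and $Z$ uniformly, and put $z=GZG^{\mathsf T}$ and $c=\chi(Z)$. For each $v$, let $\Lambda_{v,z_v}$ be an independent planted lock with secret $s_v$, and let $\Lambda_{v,1-z_v}$ be an independent uniform lock. Form the header $h$ and put $d=\operatorname{Enc}(h,s,c)$.

With probability $1-\mathrm{negl}(n)$, every $s_v$ is a key for its lock and none of the uniform locks has a key. Lemma 3 and (4) then give
$$f(d)=c\quad\text{and}\quad\Delta(d)\ge\rho n.\tag{5}$$

*The shallow experiment.* Let $G$ be planted, with secret $\tau$ and $G\tau=e$. Let all the locks $\Lambda_{v,\beta}$ be independently planted, with secrets $s_{v,\beta}$, and form the header $h$. For a matrix $Y\in\mathbb F_2^{m'\times m'}$, define
$$X(Y)=\operatorname{Enc}\Big(h,\ \big(s_{v,(GYG^{\mathsf T})_v}\big)_{v\in V},\ \chi(Y)\Big).$$
Choose $Z$ uniformly and independently, and put
$$x=X(Z),\qquad y=X(Z+\tau\tau^{\mathsf T}),\qquad c=\chi(Z).$$
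The last coordinate of $\tau$ is one, so $\chi(Z+\tau\tau^{\mathsf T})=-c$. Given the locks and their secrets, $Z+\tau\tau^{\mathsf T}$ is also uniform. Therefore
$$(x,c)\text{ and }(y,-c)\text{ have the same distribution.}\tag{6}$$

The matrices $GZG^{\mathsf T}$ and $G(Z+\tau\tau^{\mathsf T})G^{\mathsf T}$ differ by $ee^{\mathsf T}$, which has $|e|^2$ nonzero entries. Each entry affects at most $b$ blocks, and $x$ and $y$ use the same header. So, with probability $1-\mathrm{negl}(n)$,
$$\operatorname{dist}(x,y)\le n_0+4b\,m^{2-2\theta}L.$$
The second term is both $O(n^{1-\theta+\zeta/2})$ and $o(n)$, because $m^2L\le n$ and $m\to\infty$. For large $n$, the bound is therefore at most $2j-1$ in both cases of the theorem. Lemma 1(a) shows that, with probability $1-\mathrm{negl}(n)$ over the experiment,
$$\Pr_{\mathcal M}[\mathcal M(x)\ne c]+\Pr_{\mathcal M}[\mathcal M(y)\ne-c]\ge2P(j).\tag{7}$$

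Taking expectations and using (6) gives $\Pr[\mathcal M(x)\ne c]\ge P(j)-\mathrm{negl}(n)$. By Lemma 4, polynomial-size circuits cannot distinguish $(x,c)$ from the pair $(d,c)$ of the deep experiment. The same holds for distributions over such circuits, by averaging. Hence
$$\Pr[\mathcal M(d)\ne c]\ge P(j)-\mathrm{negl}(n).$$
Together with (5), this proves the first claim.

Now let $\mathcal M$ be explicit. Call a pair $(d',c')$ *bad* if $\Pr_{\mathcal M}[\mathcal M(d')\ne c']\ge P(j)$. A polynomial-size circuit recognizes bad pairs by comparing $g(d')$ with one of two fixed integers. By (6) and (7), the pair $(x,c)$ is bad with probability at least $\frac12-\mathrm{negl}(n)$. By Lemma 4, so is $(d,c)$. For large $n$, some outcome of the deep experiment is therefore bad and satisfies (5). ∎

Thus, take $\delta=0$ and $\epsilon=n^{-0.01}$, and assume $\mathrm{LPN}_{0.995}$. With $\rho=0.24$ and $\zeta=0.001$, Theorem 3 gives a voting rule for which every efficient mechanism has error at least $\frac12-o(1)$ at some dataset of depth at least $0.24n$. The mechanism of [2] has error $\exp(-\Omega(n^{0.99}))$ on all such datasets. At depth $0.26n$, Theorem 1(a) achieves error $\exp(-\Omega(n^{0.99}))$ for every rule.

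The threshold can also be expressed through the privacy budget needed for constant error.

**Corollary 1.** *Let $\delta=0$, and assume $\mathrm{LPN}_\theta$ for some $\theta\in(0,1)$. Require error at most $\frac13$ on all datasets of depth at least $\rho n$.*

*(a) If $\frac14<\rho<\frac12$, then for every $f$ an efficient mechanism meets the requirement with*
$$\epsilon=\frac{\log(3/2)+o(1)}{(2\rho-\frac12)n}.$$
*No smaller leading constant works for all polynomial-time $f$.*

*(b) If $\rho<\frac14$, then for every $\zeta\in(0,\theta)$ there is a polynomial-time $f$ for which efficient mechanisms need $\epsilon=\Omega(n^{\theta-1-\zeta})$. Without the efficiency requirement, $\epsilon=O(1/n)$ suffices.*

*Proof.* Substitute (1) into Theorems 1(a) and 3, taking $\zeta$ arbitrarily small for (a). The last assertion follows from the optimal balanced mechanism. ∎

**Remark 2.** For general efficient mechanisms, Theorem 3 is informative when $P(j)$ is not negligible. For $\delta=0$, this means $\epsilon j=O(\log n)$. The additive term cannot be removed in general. If $\epsilon$ is a constant larger than $\log\frac{1-\rho}{\rho}$, flip each vote independently with probability $1/(1+e^\epsilon)<\rho$ and then apply $f$. This mechanism is efficient and $(\epsilon,0)$-DP, and its error at depth $\rho n$ is $e^{-\Omega(n)}$. For $\rho<\frac14$ and $\zeta<\theta$, this is smaller than $P(j)$.

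## Appendix

We prove here the four lemmas used in Section IV. The first is the line graph argument of [2], in the form we need.

**Lemma 1.** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP.*

*(a) If $j\ge1$ and $\operatorname{dist}(x,y)\le2j-1$, then $\Pr[\mathcal M(x)\ne c]+\Pr[\mathcal M(y)=c]\ge2P(j)$ for each color $c$.*

*(b) If $\mathcal M$ is balanced, its error at every $d$ is at least $P(\Delta(d))$.*

*Proof.* For (a), we may round $j$ up to an integer. Choose $x=d_1,\dots,d_{2j}=y$ with consecutive datasets equal or neighboring. For $1\le i\le j$, put
$$p_i=\tfrac12\big(\Pr[\mathcal M(d_i)\ne c]+\Pr[\mathcal M(d_{2j+1-i})=c]\big).$$
Averaging two privacy inequalities across the middle step gives $1-p_j\le e^\epsilon p_j+\delta$, so $p_j\ge P(1)$. In the same way, $p_{i+1}\le e^\epsilon p_i+\delta$ for $i<j$. Since $p_i\ge0$, induction gives $p_1\ge P(j)$.

For (b), apply (a) with $j=1$ to two neighbors of different colors. This shows that the common boundary error is at least $P(1)$. Then apply the privacy inequality along a shortest path from the boundary to $d$. ∎

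The next lemma shows that $f$ is well defined and computable in polynomial time.

**Lemma 2.** *Fix any dataset.*

*(a) Distinct headers satisfy $\operatorname{cost}(h)+\operatorname{cost}(h')\ge2T$.*

*(b) If $\operatorname{cost}(h)<T$, then $\operatorname{cost}_u(h)<r$ for more than $N/2$ blocks. The header $h$, its costs, and the messages attaining costs below $r$ can be found in polynomial time.*

*Proof.* Distinct headers agree at fewer than $K\le\gamma N$ of the points $\alpha_u$. Where they disagree, no message fits both, and distinct codewords are at distance at least $r$. Hence $\operatorname{cost}_u(h)+\operatorname{cost}_u(h')\ge r$ at these blocks. Summing gives at least $(1-\gamma)Nr\ge2T$, proving (a).

If at least $N/2$ blocks had cost $r$, the total would be at least $Nr/2\ge T$. This proves the first assertion of (b).

List the at most $\ell$ messages whose encodings are within distance $r$ of each block. For each message $(\sigma,\dots)$ listed at $u$, form the point $(\alpha_u,\sigma)$. There are at most $\ell N$ points. The polynomial $h$ passes through more than $N/2$ of them, and
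$$\sqrt{K\ell N}\le\sqrt\gamma\,N<N/2.$$
Polynomial reconstruction therefore lists $h$. The cost of each candidate can be computed from the same lists, since keys can be checked efficiently. ∎

The following lemma bounds the depth of the datasets in the deep experiment.

**Lemma 3.** *Let $h$ be a header whose lock $G$ has no key. Let $Z\in\mathbb F_2^{m'\times m'}$, $z=GZG^{\mathsf T}$ and $c=\chi(Z)$. Suppose that, for every $v$, the string $s_v$ is a key for $\Lambda_{v,z_v}$ and $\Lambda_{v,1-z_v}$ has no key. Then $d=\operatorname{Enc}(h,s,c)$ has color $c$ and depth at least $T+n_0/2$.*

*Proof.* We first show that
$$|GYG^{\mathsf T}|>N/100\qquad\text{for every }Y\ne0.\tag{8}$$
Since $G$ has no key, some column of $GY$ has weight greater than $m/10$. So more than $m/10$ rows of $GY$ are nonzero. Each of them yields a row of $GYG^{\mathsf T}$ of weight greater than $m/10$, proving (8).

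Now change $n_1$ votes in the blocks of $d$ and $n_2$ of its plain votes, and run Definition 7 on the result. The original messages fit $h$, so $\operatorname{cost}(h)\le n_1$. We claim that
$$cS\ge T-n_1.\tag{9}$$

Suppose $\operatorname{cost}(h)<T$. Then step 1 finds $h$. Every equation recorded in step 2 is satisfied by $Z$, because no $\Lambda_{v,1-z_v}$ has a key. By Lemma 2(b) and expansion, the equations cover all but at most $N/100$ positions. By (8), $Z$ is their only solution. Hence $cS=T-\operatorname{cost}(h)\ge T-n_1$.

Suppose instead that $\operatorname{cost}(h)\ge T$, so that $n_1\ge T$. If $S=0$, then (9) holds. Otherwise step 1 found a header $h'\ne h$, and Lemma 2(a) gives
$$|S|=T-\operatorname{cost}(h')\le\operatorname{cost}(h)-T\le n_1-T.$$
So (9) holds in this case too.

Half the sum of the plain votes equals $c(n_0/2-n_2)$. The quantity in step 4, multiplied by $c$, is therefore at least $T+n_0/2-n_1-n_2$. It is positive whenever fewer than $T+n_0/2$ votes are changed. ∎

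Only the last lemma uses the LPN assumption.

**Lemma 4.** *Under $\mathrm{LPN}_\theta$, polynomial-size circuits distinguish the pair $(x,c)$ of the shallow experiment from the pair $(d,c)$ of the deep experiment with only negligible advantage.*

*Proof.* Both pairs can be generated as follows. Independently sample a lock $G$, a uniform matrix $Z$, planted locks $F_v$ with secrets $s_v$, and further locks $F'_v$. Put
$$z=GZG^{\mathsf T},\qquad\Lambda_{v,z_v}=F_v,\qquad\Lambda_{v,1-z_v}=F'_v,$$
and output $\big(\operatorname{Enc}(h,s,\chi(Z)),\chi(Z)\big)$, where $h$ is the resulting header.

If $G$ and all $F'_v$ are uniform, the output is distributed as $(d,c)$. If they are all planted, it is distributed as $(x,c)$. The output is computed by a polynomial-size circuit that uses no secret of $G$ or of any $F'_v$.

Change these $N+1$ locks from uniform to planted one at a time. A distinguisher with inverse-polynomial advantage for infinitely many $n$ has such an advantage at one of the steps. By averaging, we may fix all the other samples at that step. This gives a circuit of size $\mathrm{poly}(n)$ distinguishing a planted lock of size $m$ or $\lambda$ from a uniform one. Both sizes are $n^{\Omega(1)}$, contradicting $\mathrm{LPN}_\theta$. ∎
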